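# Warm Up Past the Dip: Exact Dimensional Collapse in Linear Rate-Distortion Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained VQ-VAEs tend to use very few latent directions. Zhao et al. (2026) explain this with a linear model, RD-AE, and prove that water-filling on the last warm-up checkpoint bounds the number of modes that survive quantization. Their theorem is one-sided, reduces to Shannon's bound when there is no warm-up, and requires balanced diagonal weights and commitment weight $\beta=1$. We show that the right count is the *minimum of the water-filling count over all later checkpoints* of the unquantized trajectory. In their setting, this minimum is an upper bound for all parameter values, and it is a lower bound after an explicit reduction of the rate. We then treat the dense flow, which they only simulate. For almost every dense, unbalanced initialization of small scale $\varepsilon$, and for every $\beta>0$, we prove convergence and find the exact number of surviving modes and the exact final loss. This holds off the phase boundaries when the rate $R$ is proportional to $\log(1/\varepsilon)$. A companion theorem treats fixed rates. For the spectrum $1/j$, a diagonal cold start keeps $(e+o(1))R/\log_2(1/\varepsilon)$ modes, whereas the earlier bound allows order $R$.

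## 1 Introduction

Vector-quantized autoencoders (van den Oord et al., 2017) turn images and audio into tokens. Their latent spaces have hundreds of coordinates, but after training only a handful of directions carry variance (Zhang et al., 2025). Training without the quantizer for an initial period, called *AE warm-up*, recovers many more. We ask how many directions a warm-up of given length preserves.

Zhao et al. (2026) make this question precise. Their RD-AE model has a linear encoder and decoder, Gaussian data, and an optimal rate-$R$ channel in place of the codebook. In the balanced diagonal case, a mode whose latent variance is below the channel's water level stops learning. Their main theorem concludes that at most $m^{\rm wu}(T,R)$ modes survive, where $m^{\rm wu}(T,R)$ counts the modes above water when a warm-up of length $T$ ends.

This count misses the modes that are lost *after* the switch. Strong modes grow first, so the latent spectrum spreads out before it flattens again, and $m^{\rm wu}(t,R)$ dips before it recovers. A mode survives only if it stays above water through the rest of the dip. The difference can be as large as possible: there are cold starts with $m^{\rm wu}=d$ in which one mode survives.

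**Contributions.**

- (diagonal) We bound the surviving dimension and the final loss from both sides, for all $\varepsilon$, $T$ and $R$ (Theorem 1). The upper bound on the dimension implies the theorem of Zhao et al.
- (dense) At small initialization we determine both quantities exactly, without assuming diagonal weights, balance or $\beta=1$ (Theorems 2 and 3).
- (consequences) We compute the critical warm-up time of each mode and the cold-start dimension for power-law spectra (Section 4).

**Prior work.** The model, its diagonal reduction, the freezing mechanism and the formula for the loss plateau are due to Zhao et al. (2026). We know of no sharper survival theorem for it. Łańcucki et al. (2020) and W. Zhao et al. (2026) also propose delaying quantization. Without a quantizer, sequential learning in linear networks is well studied (Saxe et al., 2014; Gidel et al., 2019; Min and Vidal, 2025; Martin et al., 2026). Those analyses concern gradient dynamics. RD-AE is not the gradient flow of its loss, and its outcome depends on singular values that vanish with $\varepsilon$.

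We borrow several tools: logarithmic rescaling of time (Berthier, 2023; Pesme and Flammarion, 2023), the spectral view of early training (Stöger and Soltanolkotabi, 2021), evolution equations for singular values and vectors (Arora et al., 2019), the layer imbalance (Du et al., 2018), and slow-fast reduction (Fenichel, 1979). The versions we need are proved in the appendix.

## 2 Background

**Reverse water-filling.** Consider a Gaussian vector with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. The mean-square optimal channel of rate $R>0$ bits has a water level $D$ and gains $c_j$ given by

$$\sum_j\tfrac12\log_2^+(\lambda_j/D)=R,\qquad c_j=(1-D/\lambda_j)_+ \tag{1}$$

(Polyanskiy and Wu, 2025). Mode $m$ is *active* if $\lambda_m>D$, or equivalently if

$$R>\tfrac12\sum_{i<m}\log_2(\lambda_i/\lambda_m). \tag{2}$$

Our data are $x\sim\mathcal N(0,\Sigma)$, with $\Sigma=\operatorname{diag}(s_1,\dots,s_d)$ and $s_1>\dots>s_d>0$. Let $m^*(R)$ be the number of active modes when $\lambda_j=s_j$, and set

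$$\delta_k=\Big(\prod_{i\le k}s_i\Big)^{1/k}2^{-2R/k},\qquad \mathcal L_k=k\delta_k+\sum_{j>k}s_j .$$

For $k\le m^*$, $\mathcal L_k$ is the least distortion achievable by encoding only the first $k$ coordinates. It is therefore nonincreasing in this range, and $\mathcal L_{m^*}$ is the Shannon limit.

**The unquantized trajectory.** Start a two-layer linear autoencoder from $W_1=W_2=\varepsilon I$, with $0<\varepsilon<1$. Under gradient flow, $W_1=W_2=\operatorname{diag}(\sqrt{g_j(t)})$, where

$$g_j(t)=\Big(1+\tfrac{1-\varepsilon^2}{\varepsilon^2}e^{-4s_jt}\Big)^{-1}$$

(Saxe et al., 2014). By (2), the rate needed to keep mode $m$ active at checkpoint $t$, and the resulting count, are

$$\Phi_m(t)=\tfrac12\sum_{i<m}\log_2\frac{s_ig_i(t)}{s_mg_m(t)},\qquad m^{\rm wu}(t,R)=\max\{m:R>\Phi_m(t)\}.$$

Note that $\Phi_m(t)\ge\Phi_m(0)=\Phi_m(\infty)$. Throughout, $\ell=\ln(1/\varepsilon)$ and $L=\log_2(1/\varepsilon)$.

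## 3 Theory of mode survival

Section 3.1 recalls the model and the earlier theorem. Section 3.2 sharpens that theorem under its own hypotheses. Section 3.3 treats dense weights and general $\beta$.

### 3.1 Setup

**Architecture.** The encoder and decoder are $W_1,W_2\in\mathbb R^{d\times d}$. Write the latent covariance as $W_1\Sigma W_1^\top=U\operatorname{diag}(\lambda_j)U^\top$, and put $M=U\operatorname{diag}(c_j)U^\top$ with the gains (1). The reconstruction loss is

$$\mathcal L_{\rm rec}=\operatorname{tr}\Sigma-2\operatorname{tr}(W_2MW_1\Sigma)+\operatorname{tr}(W_2^\top W_2MW_1\Sigma W_1^\top). \tag{3}$$

**RD-AE flow.** Straight-through training with commitment weight $\beta$ is modeled by

$$\begin{aligned}\dot W_1&=2\big[W_2^\top-W_2^\top W_2MW_1-\beta(I-M)W_1\big]\Sigma,\\ \dot W_2&=2\Sigma W_1^\top M-2W_2MW_1\Sigma W_1^\top .\end{aligned} \tag{4}$$

During the warm-up $t<T$, the matrix $M$ is replaced by $I$, which gives the plain autoencoder flow. Both vector fields are locally Lipschitz, because $W_1\mapsto MW_1$ is homogeneous of degree one and locally Lipschitz away from $0$.

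We say that the flow **settles on $k$ modes** if the weights converge, exactly $k$ modes are active at the limit, and the limiting loss $\mathcal L^\infty_{\rm rec}$ equals $\mathcal L_k$. We then write $k_\infty=k$.

**The earlier theorem.** For $W_1(0)=W_2(0)=\varepsilon I$ and $\beta=1$, Theorem 1 of Zhao et al. (2026) states that $k_\infty\le m^{\rm wu}(T,R)$ and $\mathcal L^\infty_{\rm rec}\ge\mathcal L_{m^{\rm wu}(T,R)}$.

### 3.2 Two-sided bounds in the diagonal case

Define the largest rate that mode $m$ needs from time $T$ onward, and the growth that remains for the stronger modes:

$$\Psi_m(T)=\max_{t\ge T}\Phi_m(t),\qquad b_m(T)=\tfrac12\sum_{i<m}\log_2\frac1{g_i(T)} .$$

The gap between our two bounds is

$$\Gamma_m(T)=\inf_{\omega>0}\Big\{\frac{b_m(T)}{\omega}+\tfrac12\sum_{j=1}^d\log_2^+\big[(1+\omega)\min(1,s_j/s_m)\big]\Big\}.$$

**Theorem 1.** *Let $W_1(0)=W_2(0)=\varepsilon I$ and $\beta=1$. For all $\varepsilon\in(0,1)$, $T\ge0$ and $R>0$, the flow settles on $k_\infty$ modes, with $m^-\le k_\infty\le m^+$, where*

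$$m^-=\max\{m:R>\Psi_m(T)+\Gamma_m(T)\},\qquad m^+=\max\{m:R>\Psi_m(T)\}=\min_{t\ge T}m^{\rm wu}(t,R).$$

*Hence $\mathcal L_{m^+}\le\mathcal L^\infty_{\rm rec}\le\mathcal L_{m^-}$. Moreover,*

$$\Gamma_m(T)\le\min\Big\{\tfrac d2\log_2(2+4L),\ 2\sqrt{d\,b_m(T)}\Big\}. \tag{5}$$

For a fixed spectrum and $m\ge2$, the cold-start threshold $\Psi_m(0)$ is of order $L$, while the gap is $O(\log L)$. The gap tends to zero once the stronger modes have been learned.

**Proof sketch.** After the switch, each mode follows its unquantized curve $g_j$ on its own clock, which runs at speed $c_j$. Stronger modes have faster clocks. When the clock of mode $m$ reads $t$, that mode therefore needs rate at least $\Phi_m(t)$, and a survivor's clock passes through every $t\ge T$. Conversely, a margin in rate keeps $c_m$ large. Concavity of $\log g_i$ then limits the lead of the stronger modes, which preserves the margin. The full proof is in Appendix A.1.

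### 3.3 Exact collapse in the dense case

For $u\ge0$ define

$$\pi_j(u)=\min(1,s_ju),\qquad \phi_m(u)=\sum_{i<m}\big(\pi_i(u)-\pi_m(u)\big),\qquad \psi_m(\tau)=\max_{u\ge\tau}\phi_m(u).$$

These are the small-initialization limits of the quantities above. Indeed, with $X=\varepsilon^2e^{4s_jt}$ we have $\frac12\min(1,X)\le g_j(t)\le\min(1,X)$, so

$$\big|\Phi_m(t)-\Phi_m(0)-L\,\phi_m(2t/\ell)\big|\le m/2. \tag{6}$$

We now start from

$$W_1(0)=\varepsilon A_1,\qquad W_2(0)=\varepsilon A_2,\qquad \det(A_1+A_2^\top)\ne0, \tag{7}$$

where $A_1,A_2$ are fixed. The determinant condition holds almost surely for independent Gaussian entries.

**Theorem 2.** *Fix $\Sigma$, any $\beta>0$, and an initialization (7). Let $\varepsilon\to0$ with $2T/\ell\to\tau\in[0,\infty)$ and $R/L\to\rho\in(0,\infty)$. Assume $\rho\ne\psi_m(\tau)$ for every $m$. Then, for all sufficiently small $\varepsilon$, the dense flow (4) settles on exactly*

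$$k_\infty=\max\{m:\rho>\psi_m(\tau)\}$$

*modes. In particular, $\mathcal L^\infty_{\rm rec}=\mathcal L_{k_\infty}$.*

By (6), this count equals $m^+$ for small $\varepsilon$. It does not depend on $\beta$, $A_1$ or $A_2$. For example, take $T=0$ and $\rho<1-s_2/s_1=\psi_2(0)$. The earlier bound allows all $d$ modes and a loss tending to zero. In fact one mode survives, and the loss tends to $s_2+\dots+s_d$.

**Theorem 3.** *Fix $\Sigma$, $\beta>0$, an initialization (7), and a rate $R>0$ different from every $\Phi_m(0)$. Let $\varepsilon\to0$ with $2T/\ell\to\tau\in(1/s_1,\infty)$, where $s_j\tau\ne1$ for every $j$. Assume that $\beta=1$, or that $R$ exceeds a constant $R_0(\Sigma,\beta)$. Then, for all sufficiently small $\varepsilon$, the dense flow settles on exactly*

$$k_\infty=\min\big\{m^*(R),\ \#\{j:s_j\tau>1\}\big\}$$

*modes.*

**Proof sketch.** We work in the moving singular basis of the encoder and measure the decoder relative to the encoder. In these coordinates the channel is diagonal, and the equations remain regular as singular values tend to zero. Early training makes the off-diagonal coordinates smaller than a power of $\varepsilon$. Outside short transitions, each mode is then growing, learned or frozen, and no pair of these states has an unstable off-diagonal direction. The off-diagonal coordinates thus stay small for any time of order $\ell$, which is long enough to decide the fate of every mode. A slow-fast argument then controls the remaining infinite time, during which $W_2-\beta W_1^\top\to0$. The full proofs are in Appendices A.2–A.6.

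## 4 Choosing the Warm-up Duration

**When warm-up is needed.** The function $\phi_m$ is concave on $[0,1/s_m]$ and vanishes at $0$ and beyond $1/s_m$. In the regime of Theorem 2, mode $m$ needs no warm-up if $\rho>\psi_m(0)$. If $\rho<\psi_m(0)$, the critical value of $\tau$ is the larger root of $\phi_m(u)=\rho$. For the second mode this is $(1-\rho)/s_2$.

At a fixed rate, Theorem 1 locates the critical time up to an additive $o(1)$.

**Corollary 4.** *In the setting of Theorem 1, fix $\Sigma$, $R$, $\eta>0$ and $2\le m\le m^*(R)$. Put*

$$T_m=\frac1{4s_m}\Big(\ln\frac1{\varepsilon^2}+\ln\frac{\delta_{m-1}}{s_m-\delta_{m-1}}\Big).$$

*For small $\varepsilon$, we have $k_\infty<m$ for all $T\le T_m-\eta$, and $k_\infty\ge m$ for all $T\ge T_m+\eta$.*

**The cost of a cold start.** Theorem 1 also applies when the dimension grows.

**Corollary 5.** *In the setting of Theorem 1, let $T=0$ and $s_j=j^{-\alpha}$, with $\alpha>0$ fixed. If $L$, $R/L$ and $d/R$ tend to infinity, then*

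$$k_\infty\sim\frac{R}{\gamma_\alpha L},\qquad\text{whereas}\qquad m^{\rm wu}(0,R)\sim\frac{2\ln2}{\alpha}R .$$

*Here $\gamma_\alpha=\alpha^{1/(1-\alpha)}$ for $\alpha\neq1$, and $\gamma_1=1/e$.*

Both corollaries are proved in Appendix B.

**Comparison with reported simulations.** Zhao et al. simulate dense cold starts with $\alpha=1$, $d=64$ and columns of norm about $0.005$. At $R=10,14,18$ they report effective dimensions $3,4,5$. With $\varepsilon=0.005$, the formula $eR/L$ gives $3.6,5.0,6.4$, while $m^{\rm wu}(0,R)$ equals $16,21,27$. This comparison is only indicative, since Corollary 5 is asymptotic and concerns diagonal weights.

## 5 Discussion and Limitations

In RD-AE, the final dimension is governed by the worst checkpoint still ahead on the unquantized trajectory. A large water-filling count early in warm-up is therefore not a reason to switch on the quantizer. In the regime of Theorem 2, changing the commitment weight to another positive constant saves no additional mode.

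**Scope and future work.** All results concern the linear Gaussian model with an ideal channel. Theorem 1 holds at every scale but leaves the gap $\Gamma_m$. Theorems 2 and 3 require $\varepsilon$ to be small for a fixed spectrum and initialization shape, and they exclude the phase boundaries. At a fixed rate, the dense case remains open when warm-up ends before the first mode is learned, and when $\beta\ne1$ and the rate is small.

## A Proofs for Section 3

### A.1 Proof of Theorem 1

**Clocks.** Substituting $W_1=W_2=\operatorname{diag}(\sqrt{r_j})$ in (4) gives $\lambda_j=s_jr_j$ and $\dot r_j=4s_jc_jr_j(1-r_j)$. Hence, for $t\ge T$,

$$r_j(t)=g_j(\theta_j(t)),\qquad \theta_j(t)=T+\int_T^tc_j .$$

Let $i<j$. As long as $\lambda_i\ge\lambda_j$, we have $c_i\ge c_j$, so $\theta_i\ge\theta_j$, $r_i\ge r_j$ and $\lambda_i/\lambda_j\ge s_i/s_j>1$. By continuity these inequalities hold forever.

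Each $r_j$ is nondecreasing and bounded, so the weights converge and $D$ is nondecreasing. If mode $j$ is inactive at a time $t'$, then $\dot\lambda_j\le4s_j(\lambda_j-\lambda_j(t'))$ afterwards. By Grönwall's inequality it stays constant and inactive.

The modes active at the limit form a prefix $\{1,\dots,k_\infty\}$. For these modes $\theta_j\to\infty$ and $r_j\to1$. Thus $D\to\delta_{k_\infty}$, and (3) tends to $\mathcal L_{k_\infty}$.

**Upper bound.** Let $m\le k_\infty$. Mode $m$ is always active, and $\theta_m$ takes every value $\theta\ge T$. When $\theta_m=\theta$, we have $r_m=g_m(\theta)$ and $r_i\ge g_i(\theta)$ for $i<m$. Then (2) gives $R>\Phi_m(\theta)$. The maximum defining $\Psi_m$ is attained because $\Phi_m\ge\Phi_m(\infty)$. Hence $R>\Psi_m(T)$. The two formulas for $m^+$ agree because $\Phi_m(t)$ increases with $m$.

**Lower bound.** Suppose $R>\Psi_m(T)+\Gamma_m(T)$. Choose $\omega$ for which the expression defining $\Gamma_m$ is less than $R-\Psi_m(T)$. By (1), the inequality $c_m>\omega/(1+\omega)$ is equivalent to

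$$\tfrac12\sum_j\log_2^+\frac{(1+\omega)\lambda_j}{\lambda_m}<R. \tag{8}$$

Suppose (8) first fails at time $t\ge T$, and put $\theta=\theta_m(t)$. On $[T,t)$ we have $1-c_m\le c_m/\omega$, so $\theta_i(t)-\theta\le(\theta-T)/\omega$ for $i<m$. Since $\log g_i$ is concave and increasing,

$$\log_2\frac{g_i(\theta_i(t))}{g_i(\theta)}\le\frac1\omega\log_2\frac{g_i(\theta)}{g_i(T)}\le\frac1\omega\log_2\frac1{g_i(T)} .$$

For $j>m$ we have $\lambda_j/\lambda_m\le s_j/s_m$. The left side of (8) at time $t$ is therefore at most

$$\Phi_m(\theta)+\frac{b_m(T)}\omega+\tfrac12\sum_j\log_2^+\big[(1+\omega)\min(1,s_j/s_m)\big]<R,$$

a contradiction. Thus $c_m>\omega/(1+\omega)$ forever, and $m\le k_\infty$.

**Loss and gap.** The loss bounds follow from $m^+\le m^*$ and the monotonicity of $\mathcal L_k$. Finally, $\Gamma_m\le b_m/\omega+\frac d2\log_2(1+\omega)$ for every $\omega>0$. Taking $\omega=2L$ and using $b_m\le dL$ gives the first bound in (5). Using $\frac12\log_2(1+\omega)\le\omega$ and optimizing gives the second. ∎

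### A.2 The dense flow in a moving basis

In the rest of Appendix A we multiply time by 2, which removes the factors 2 from (4). A prime denotes the new derivative, and the switch occurs at time $2T=(\tau+o(1))\ell$. During warm-up we set $D=0$ and $c_j=1$. A matrix is *Hurwitz* if all its eigenvalues have negative real part.

**Coordinates.** Put $F=W_1\Sigma^{1/2}$ and $G=W_2^\top\Sigma^{1/2}$. Then

$$F'=\big[G-G\Sigma^{-1}G^\top MF-\beta(I-M)F\big]\Sigma,\qquad G'=M(F\Sigma-FF^\top G).$$

Suppose $\lambda_1>\dots>\lambda_d>0$. Write $F^\top F=V\Lambda V^\top$, with $\Lambda=\operatorname{diag}(\lambda_j)$ and $V$ orthogonal and continuous in time. Let $C=\operatorname{diag}(c_j)$, and define

$$S=V^\top\Sigma V,\qquad Q=V^\top F^{-1}GV,$$

$$E=S-\Lambda Q,\qquad Z=Q-\beta I,\qquad P=CE,\qquad J=Z(I-C).$$

Since $MFV=FVC$, we obtain $F'=FVYV^\top$ and $G'=FVPV^\top$, where

$$Y=\big[Q-QS^{-1}Q^\top\Lambda C-\beta(I-C)\big]S=(J+QS^{-1}P^\top)S. \tag{9}$$

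Write $V'=V\Omega$, with $\Omega$ antisymmetric. Differentiating $F^\top F$ gives $\Lambda'+\Omega\Lambda-\Lambda\Omega=Y^\top\Lambda+\Lambda Y$. With $\nu_{ij}=\lambda_j/\lambda_i$ for $i<j$, it follows that

$$\begin{gathered}(\ln\lambda_j)'=2Y_{jj},\qquad S'=S\Omega-\Omega S,\qquad Q'=P-YQ+Q\Omega-\Omega Q,\\ \Omega_{ij}=-\frac{Y_{ij}+\nu_{ij}Y_{ji}}{1-\nu_{ij}}\quad(i<j).\end{gathered} \tag{10}$$

The right sides are linear in $(P,J)$. They are also smooth functions of $(\Lambda,S,Q,C,\nu)$, treated as independent variables. Their derivatives are bounded on bounded sets where $S$ is near $\Sigma$ and all $\nu_{ij}\le\vartheta<1$. No lower bound on the $\lambda_j$ is needed.

The matrix $S$ has the same simple spectrum as $\Sigma$. Near $\Sigma$, its off-diagonal entries are therefore smooth coordinates for it, and $S_{jj}-s_j$ is quadratically small in them. We always use these coordinates.

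**Diagonal part.** Let $\xi$ collect the off-diagonal entries of $S$ and $Q$. Put $q_j=Q_{jj}$ and $r_j=\lambda_j/s_j$. Then

$$\begin{gathered}(\ln r_j)'=2h_j+O(|\xi|),\qquad q_j'=c_js_j(1-r_jq_j)-h_jq_j+O(|\xi|),\\ h_j=s_j\big[q_j-c_jr_jq_j^2-\beta(1-c_j)\big].\end{gathered} \tag{11}$$

**Convergence criterion.** Suppose that, from some time on, the variables stay in such a bounded set, the ratios $D/\lambda_k$ and $\lambda_{k+1}/D$ stay below a constant less than 1, and $\int(|P|+|J|)\,dt<\infty$. Here $\lambda_{d+1}=0$. We claim that the flow settles on $k$ modes.

Indeed, $F,G,S,Q$ and $\ln\lambda_j$ have integrable derivatives, so they converge, and $P=J=0$ at the limit. There $D>0$, so $I-C$ is invertible and $Q=\beta I$. Since $c_i>0$ for $i\le k$, the first $k$ rows of $S$ equal those of $\beta\Lambda$. Thus $\beta\lambda_i$ is an eigenvalue of $S$ close to $s_i$, and so equals $s_i$. It follows that $c_i=1-\delta_k/s_i$, and (3) becomes

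$$\operatorname{tr}\Sigma-2\beta\operatorname{tr}(\Lambda C)+\beta^2\operatorname{tr}(S^{-1}\Lambda^2C)=\operatorname{tr}\Sigma-\sum_{i\le k}c_is_i=\mathcal L_k .$$

### A.3 Stability of the off-diagonal coordinates

We have $\xi'=0$ at $\xi=0$. The linearization in $\xi$ splits into one block for each pair $i<j$, acting on $(S_{ij},Q_{ij},Q_{ji})$. We need it at three states.

| State of mode $j$ | $c_j$ | $q_j$ | $\lambda_j$ | $h_j$ |
|---|---|---|---|---|
| growing | $1$ | $1$ | $0$ | $s_j$ |
| learned, with ratio $q>0$ | $1$ | $q$ | $s_j/q$ | $0$ |
| frozen | $0$ | $\beta$ | $0$ | $0$ |

**Lemma 6.** *The block of a pair $i<j$ has no eigenvalue with positive real part in either of these cases:*

*(a) Both modes are learned with the same ratio, and $\nu_{ij}=s_j/s_i$.*

*(b) Mode $i$ is in any of the three states, mode $j$ is growing or frozen, and $\nu_{ij}=0$.*

*Proof.* All identities here are to first order in $\xi$.

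(a) Equations (9) and (10) give

$$Y_{ij}=q(s_j/s_i)E_{ji},\qquad S_{ij}'=-s_iY_{ij}-s_jY_{ji},\qquad Q_{ij}'=E_{ij}-qY_{ij},$$

and the same with $i,j$ exchanged. Hence

$$E_{ij}'=-s_i(q+1/q)E_{ij},\qquad E_{ji}'=-s_j(q+1/q)E_{ji}. \tag{12}$$

The block vanishes on the line $E_{ij}=E_{ji}=0$, so its third eigenvalue is zero.

(b) Now $-\Omega_{ij}=Y_{ij}=(h_i/s_i)S_{ij}+s_jQ_{ij}$, and

$$\begin{aligned}S_{ij}'&=-(s_i-s_j)Y_{ij},\\ Q_{ij}'&=c_i(S_{ij}-\lambda_iQ_{ij})-h_iQ_{ij}-q_iY_{ij},\\ Q_{ji}'&=-\big[h_j+q_i(s_i-c_i\lambda_iq_i)\big]Q_{ji}+(\text{terms in }S_{ij},Q_{ij}).\end{aligned}$$

The bracket is nonnegative in every case. Put $\Delta=s_i-s_j>0$. When mode $i$ is growing, learned or frozen, the first two equations have the respective matrices

$$\begin{pmatrix}-\Delta&-\Delta s_j\\0&-s_i-s_j\end{pmatrix},\qquad\begin{pmatrix}0&-\Delta s_j\\1&-s_i/q-qs_j\end{pmatrix},\qquad\begin{pmatrix}0&-\Delta s_j\\0&-\beta s_j\end{pmatrix}. \tag{13}$$

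The first two are Hurwitz. The third has eigenvalues $0$ and $-\beta s_j$. ∎

When both modes are frozen, the additional terms in $Q_{ji}'$ vanish, because $c_j=h_j=\lambda_i=0$ and $q_i=q_j$. In that case

$$Q_{ij}'=-\beta s_jQ_{ij},\qquad Q_{ji}'=-\beta s_iQ_{ji}. \tag{14}$$

### A.4 Dynamics on the logarithmic time scale

Assume the hypotheses of Theorem 2, and let $k=\max\{m:\rho>\psi_m(\tau)\}$. Define

$$e_m=\inf\{u\ge\tau:\phi_m(u)\ge\rho\}.$$

These times are nonincreasing in $m$. We have $e_m=\infty$ for $m\le k$, and $0<e_m<1/s_m$ for $m>k$. Call $\tau$, the $e_j$ and the $1/s_j$ *exceptional*.

**Lemma 7.** *The following limits hold at time $u\ell$, locally uniformly in non-exceptional $u>0$.*

1. *$\xi\to0$, with $S\to\Sigma$.*
2. *Mode $j$ tends to the frozen state if $u>e_j$, to the growing state if $u<\min(e_j,1/s_j)$, and otherwise to the learned state with ratio 1.*
3. *$\nu_{ij}\to0$ unless mode $j$ is learned, and $\lambda_j/D\to0$ if mode $j$ is frozen.*

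*Proof.* **Initial alignment.** Put $b=1$ if $\tau>0$, and $b=\min(1,\rho/(2d))$ if $\tau=0$. Choose an arbitrarily small $u_0>0$ with $s_1u_0<b/2$ and $u_0<e_d$, and also $u_0<\tau$ if $\tau>0$. Let $t_0=u_0\ell$.

Equation (1) gives

$$D\le\lambda_12^{-2R/d},\qquad \|(I-M)F\|\le\sqrt D\le2^{-R/d}\|F\|. \tag{15}$$

Let $W=(W_1,W_2)$ and $X_\pm=W_1\pm W_2^\top$. For $t\le t_0$, and while $|W|\le\varepsilon^{1/2}$, we therefore have

$$X_\pm'=\pm X_\pm\Sigma+O(\varepsilon^b|W|).$$

Grönwall's inequality gives $|W|=O(\varepsilon e^{s_1t})=o(\varepsilon^{1/2})$, so this equation holds on all of $[0,t_0]$. By variation of constants, the error terms contribute $O(\ell\varepsilon^{1+b-s_1u_0})=o(\varepsilon)$. Thus

$$X_+(t_0)=\varepsilon(A_1+A_2^\top)e^{\Sigma t_0}+O(\varepsilon),\qquad X_-(t_0)=O(\varepsilon).$$

At time $t_0$ it follows that $F=B_\varepsilon\operatorname{diag}(v_j)$, where $v_j=\varepsilon^{1-s_ju_0}$ and $B_\varepsilon$ tends to the invertible matrix $\frac12(A_1+A_2^\top)\Sigma^{1/2}$. Hence $\lambda_j\asymp v_j^2$ and $F^{-1}G=I+O(\varepsilon^{s_du_0})$.

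Since $FV\Lambda^{-1/2}$ is orthogonal, the matrix $\operatorname{diag}(v_j)V\Lambda^{-1/2}$ and its inverse are bounded. This gives $|V_{ij}|=O(\min(v_i/v_j,v_j/v_i))$. We can therefore choose $0<a<\rho/d$ such that, for small $\varepsilon$,

$$|S-\Sigma|+|Q-I|\le\varepsilon^{2a}\quad\text{at time }t_0 .$$

**A stopping time.** Fix any $u_1>u_0$, and fix $\vartheta$ with $\max_js_{j+1}/s_j<\vartheta<1$. Let $t_*$ be the first time in $[t_0,u_1\ell]$ at which one of the conditions

$$|\xi|<\varepsilon^a,\qquad r_j<2,\qquad \tfrac12\min(1,\beta)<q_j<2\max(1,\beta),\qquad \nu_{j,j+1}<\vartheta \tag{16}$$

fails. If none fails, put $t_*=u_1\ell$. On $[t_0,t_*]$ the derivatives of $\ln\lambda_j$ are bounded, so $F$ remains invertible. Also $D\le\varepsilon^a$ by (15). We show that all four conditions still hold at $t_*$.

**Bounds on $r_j$ and $q_j$.** By (11), the imbalance satisfies

$$\big(r_j(q_j^2-1)\big)'=2\lambda_j(1-c_j)(\beta-q_j)+O(\varepsilon^a)=O(\varepsilon^a),$$

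because $\lambda_j(1-c_j)\le D$. Hence $r_j(q_j^2-1)=O(\ell\varepsilon^a)$. When $r_j\ge\varepsilon^{a/2}$, this gives

$$q_j=1+o(1),\qquad c_j=1-o(1),\qquad(\ln r_j)'=2s_j(1-r_j)+o(1). \tag{17}$$

When $r_j=o(1)$, equation (11) gives

$$q_j'=s_j\big[c_j(1-q_j^2)+(1-c_j)q_j(\beta-q_j)\big]+o(1). \tag{18}$$

The right side of (18) points strictly inward at both endpoints of the interval in (16), uniformly in $c_j\in[0,1]$. Together with (17), this shows that the second and third conditions never fail. It also shows that $r_j\le1+o(1)$ and $r_jq_j\le1+o(1)$.

Two further consequences of (11) are

$$\begin{aligned}\big(\ln(\sqrt{r_j}\,q_j)\big)'&=c_js_j(1-r_jq_j)/q_j+o(1)\ge-o(1),\\ \big(\ln(\sqrt{r_j}\,(1+q_j))\big)'&=s_j\Big[\frac{q_j+c_j-\beta(1-c_j)}{1+q_j}-c_jr_jq_j\Big]+o(1)\le s_j+o(1).\end{aligned} \tag{19}$$

**Limiting exponents.** The functions $u\mapsto1+\ln\lambda_j(\min(u\ell,t_*))/(2\ell)$ are uniformly Lipschitz on $[u_0,u_1]$. Every sequence $\varepsilon\to0$ thus has a subsequence along which they converge uniformly to functions $y_j$, and $t_*/\ell\to u_*$. It suffices to argue along such a subsequence.

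On $[u_0,u_*]$ we have $1\ge y_1\ge\dots\ge y_d$ and $y_j(u_0)=s_ju_0$. By (19), the slope of $y_j$ lies in $[0,s_j]$. In particular, $y_j\le\pi_j$.

Define $y_0$ by $\sum_{j\ge1}(y_j-y_0)_+=\rho$. This function is nondecreasing, and for $u>\tau$ it is the limit of $1+\ln D/(2\ell)$. The sign of $y_m-y_0$ is the sign of

$$\rho-\sum_{i<m}(y_i-y_m). \tag{20}$$

Any interval of values of $u$ corresponds to a time interval whose length tends to infinity. Equations (17) and (18) therefore give the following rules, locally uniformly on open intervals.

- If $y_j<1$, and either $u<\tau$ or $y_j>y_0$, then $r_j\to0$, $c_j\to1$ and $q_j\to1$. The mode is growing, and $y_j$ has slope $s_j$.
- If $y_j=1$ on the interval, then (17) applies and $r_j\to1$. The mode is learned with ratio 1.
- If $u>\tau$ and $y_j<y_0$, then $c_j=0$, $r_j\to0$ and $q_j\to\beta$. The mode is frozen, and $y_j$ is constant. Since $y_0$ is nondecreasing, this state persists.

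As long as $u<\tau$ or $y_m>y_0$, the first rule and monotonicity give $y_i=\pi_i$ for all $i\le m$. By (20), this lasts exactly until $e_m$.

Suppose $e_m<u_*$. We claim that $y_m<y_0$ immediately after $e_m$. This is clear if $\phi_m(e_m)>\rho$. Otherwise $\phi_m(e_m)=\rho$. Since $\phi_{m-1}<\phi_m$ on $(0,1/s_m)$, we then have $e_{m-1}>e_m$. Just after $e_m$, therefore, $y_i=\pi_i$ for $i<m$, and

$$\sum_{i<m}(y_i-y_m)\ge\phi_m>\rho .$$

The last inequality uses $\psi_m(\tau)>\rho$ and the concavity of $\phi_m$ on $[0,1/s_m]$. This proves the claim. We conclude that

$$y_m(u)=\pi_m(\min(u,e_m))\quad\text{on }[u_0,u_*]. \tag{21}$$

**The spectral gaps persist.** By (21), $y_{j+1}<y_j$ wherever $y_{j+1}<1$. Thus $\nu_{j,j+1}(t_*)\to0$ if $y_{j+1}(u_*)<1$. Otherwise $y_j=1$ on $[1/s_j,u_*]$, an interval of positive length. Then (17) gives $r_j(t_*)\to1$, so

$$\nu_{j,j+1}(t_*)\le s_{j+1}/s_j+o(1)<\vartheta .$$

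**The off-diagonal coordinates stay small.** Throughout $[t_0,t_*]$ we have $|\xi'|=O(|\xi|)$. Consider a compact subinterval of $(u_0,u_*)$ with no exceptional point. On it,

$$\xi'=(\mathcal B+o(1))\xi,$$

where $\mathcal B$ is a constant matrix whose blocks are covered by Lemma 6. For every $\eta>0$ we have $\|e^{t\mathcal B}\|=O_\eta(e^{\eta t})$. Variation of constants and Grönwall's inequality show that $|\xi|$ grows by a factor of at most $e^{o(\ell)}$ there.

Finitely many such intervals cover $[u_0,u_*]$ except for a set of arbitrarily small length. Hence $|\xi(t_*)|\le\varepsilon^{2a-o(1)}<\varepsilon^a$.

No condition in (16) fails, so $t_*=u_1\ell$. The lemma now follows from the three rules and (21), since $u_0$ can be arbitrarily small and $u_1$ arbitrarily large. ∎

### A.5 Long-time behavior and proof of Theorem 2

Fix $k$, and write $p=(\lambda_1,\dots,\lambda_k,S,Q)$. Let $\mu=\max\{\nu_{ij}:i<j,\ j>k\}$, with $\mu=0$ if $k=d$. For $q>0$, let $p(q)$ be the point

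$$\lambda_i=s_i/q\quad(i\le k),\qquad S=\Sigma,\qquad Q=\operatorname{diag}(qI_k,\beta I_{d-k}).$$

We will use the dependence of (9) and (10) on $(P,J)$, with the coefficients evaluated at $p(\beta)$. Direct substitution gives

$$Y_{ij}=s_jJ_{ij}+\beta\frac{s_j}{s_i}P_{ji},\qquad Z_{ij}'=P_{ij}-\beta Y_{ij}, \tag{22}$$

and, for $i\le k$,

$$E_{ij}'=-\frac{s_i}\beta P_{ij}+\begin{cases}-s_jY_{ji}&\text{if }\lambda_j=s_j/\beta,\\ \ \ s_jY_{ij}&\text{if }\lambda_j=0.\end{cases} \tag{23}$$

**Lemma 8.** *There is $\eta>0$, depending only on $\Sigma$ and $\beta$, with the following property. If $|p-p(1)|$, $D$, $\mu$ and $\lambda_{k+1}/D$ are all at most $\eta$ at some time after the switch, then the flow settles on $k$ modes.*

*Proof.* We work in a small neighborhood of the arc $\{p(q):q\text{ between }1\text{ and }\beta\}$, while exactly $k$ modes are active. Then $D=(\lambda_1\cdots\lambda_k)^{1/k}2^{-2R/k}$.

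Let $f=f(p)$ consist of the first $k$ rows of $E$ and the last $d-k$ columns of $Z$. Let $w=w(p)$ consist of the first $k$ columns of $Z$. Put $N=|f|+D|w|$.

The nonzero rows of $P$ are the first $k$ rows of $E$, up to an error $O(D|f|)$. Also $J_{ij}=Dw_{ij}/\lambda_j$ for $j\le k$, and $J_{ij}=Z_{ij}$ for $j>k$. Linearity in $(P,J)$ therefore gives smooth matrices $\mathcal U(p)$ and $\mathcal V(p)$ with

$$p'=\mathcal Uf+D\,\mathcal Vw+O\big((D+\mu)N\big),\qquad|P|+|J|+|(\ln\lambda_j)'|+|(\ln D)'|=O(N). \tag{24}$$

**Fast variables.** Let $df$ be the Jacobian of $f$, and put $\mathcal A=df\,\mathcal U$. On the arc, $f=0$ and $df$ is onto. Thus $\mathcal A(p(q))$ describes the linearized evolution of $f$ when $k$ modes are learned with ratio $q$ and the rest are frozen. It splits as follows.

- Pairs of learned modes obey (12).
- A learned and a frozen mode obey the middle matrix in (13), in the coordinates $(E_{ij},Z_{ij})$.
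- Pairs of frozen modes obey (14).
- Linearizing (11) gives $E_{ii}'=-s_i(q+1/q)E_{ii}$ for $i\le k$, and $Z_{jj}'=-\beta s_jZ_{jj}$ for $j>k$.

So $\mathcal A$ is Hurwitz near the arc. Let $\mathcal H(p)$ be the positive definite solution of $\mathcal A^\top\mathcal H+\mathcal H\mathcal A=-I$, and put $\|f\|_p=(f^\top\mathcal Hf)^{1/2}$. Since $\mathcal H'=O(N)$, there is $\kappa>0$ such that

$$\|f\|_p'\le-\kappa|f|+O(D|w|) \tag{25}$$

whenever $|f|$, $D$ and $\mu$ are small. Derivatives of norms are understood almost everywhere.

**Slow variables.** Put $\tilde p=p-\mathcal U\mathcal A^{-1}f$ and $\mathcal R=(I-\mathcal U\mathcal A^{-1}df)\mathcal V$. By (24),

$$\tilde p'=D\,\mathcal R(p)w+O\big((|f|+D+\mu)N\big). \tag{26}$$

The vector $\mathcal Rw$ is the unique vector of the form $\mathcal Vw+\mathcal Uf^\circ$ that is annihilated by $df$. To compute it, set $J_{ij}=w_{ij}/\lambda_j$ for $j\le k$. Then choose the other columns of $J$ and the first $k$ rows of $P$ so that $f'=0$.

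**Convergence near $p(\beta)$.** We compute $\mathcal R(p(\beta))w$ from (22) and (23). For $i\le k<j$, the conditions $Z_{ij}'=E_{ij}'=0$ force $P_{ij}=0$, since $s_i\ne s_j$. Hence

$$Z_{ji}'=-\beta^2w_{ji}.$$

For $i,j\le k$, the condition $E_{ij}'=0$ gives

$$P_{ij}=-\frac{\beta^2}{1+\beta^2}\frac{s_j}{s_i}w_{ji},\qquad\text{and so}\qquad Z_{ij}'=-\frac{\beta^2}{1+\beta^2}\Big(w_{ij}+\frac{s_j}{s_i}w_{ji}\Big).$$

Now suppose that $|p-p(\beta)|$, $D$, $\mu$ and $\lambda_{k+1}/D$ are at most a small number $\eta_0$. The symmetry of $S$ gives $\lambda_iw_{ij}-\lambda_jw_{ji}=E_{ji}-E_{ij}$ for $i,j\le k$. Hence

$$(s_j/s_i)w_{ji}=w_{ij}+O(|f|+\eta_0|w|).$$

Let $\tilde w=w(\tilde p)=w+O(|f|)$. Equation (26) becomes

$$\tilde w'=-D\,\mathcal G\tilde w+O(\eta_0N),$$

where $\mathcal G$ multiplies each entry by either $\beta^2$ or $2\beta^2/(1+\beta^2)$. Combine this with (25). Choosing first $\gamma>0$ and then $\eta_0$ small, we find $\kappa_1>0$ with

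$$\big(|\tilde w|+\gamma\|f\|_p\big)'\le-\kappa_1N .$$

Suppose the four quantities start below a number $\eta_1\ll\eta_0$. Until one of them reaches $\eta_0$, we have $\int N\,dt=O(\eta_1)$. By (24), $p$, $\ln\lambda_j$ and $\ln D$ move by $O(\eta_1)$, so none ever reaches $\eta_0$. The criterion of Appendix A.2 applies, and the flow settles on $k$ modes. Fix such an $\eta_1$.

**Drift from $p(1)$ to $p(\beta)$.** To compute $\mathcal Rw$ at $p(q)$, take $P=\operatorname{diag}(\zeta I_k,0)$ and set the last $d-k$ columns of $J$ to zero. Then $Y=\operatorname{diag}(hI_k,0)$, with $h=q(q-\beta+\zeta)$. For $i\le k$ this gives $\lambda_i'=2h\lambda_i$ and $q_i'=\zeta-hq$.

The condition $f'=0$ is $\zeta=-hq$, that is, $h=q(q-\beta)/(1+q^2)$. Hence the solution of $dp/d\Theta=\mathcal R(p)w(p)$ from $p(1)$ is $p(q(\Theta))$, where

$$\frac{dq}{d\Theta}=-\frac{2q^2(q-\beta)}{1+q^2},\qquad q(0)=1 .$$

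Fix $\Theta_1$ such that $|p(q(\Theta_1))-p(\beta)|\le\eta_1/2$.

For the actual flow, let $\Theta=\int D\,dt$, measured from the time given in the lemma. Stop when $\Theta=\Theta_1$, when $p$ leaves the neighborhood of the arc, or when one of $|f|,D,\mu,\lambda_{k+1}/D$ reaches a fixed small constant. Implied constants may now depend on $\Theta_1$.

Up to the stopping time, (25) gives $\int N\,dt=O(1)$. By (24), $D$ and all $\lambda_j$ change by bounded factors. Thus $D$, $\mu$ and $\lambda_{k+1}/D$ are $O(\eta)$, and (25) gives $|f|=O(\eta)$. Integrating (26) yields

$$p=p(1)+\int\mathcal R(p)w(p)\,d\Theta+O(\eta).$$

By Grönwall's inequality, $p=p(q(\Theta))+O(\eta)$. For small $\eta$, the stop can therefore occur only at $\Theta=\Theta_1$. It does occur, because $D$ stays above a fixed multiple of its starting value. At that time the four quantities are below $\eta_1$, and the preceding step applies. ∎

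**Proof of Theorem 2.** Apply Lemma 7 at some $u>\max(\tau,1/s_d)$. The first $k$ modes tend to the learned state with ratio 1, and the others tend to the frozen state. Thus $p\to p(1)$, $\mu\to0$ and $\lambda_{k+1}/D\to0$. Also $D\to0$ by (15). Lemma 8 applies for all small $\varepsilon$. ∎

### A.6 Proof of Theorem 3

**The warm-up checkpoint.** Let $n=\#\{j:s_j\tau>1\}\ge1$. The warm-up is an initial segment of a run with a longer warm-up and a rate allowed in Theorem 2. Lemma 7 therefore shows that, at the switch,

$$S\to\Sigma,\qquad Q\to I,\qquad\lambda_j\to s_j\ \ (j\le n),\qquad\nu_{ij}\to0\ \ (j>n). \tag{27}$$

**Large rates.** If $R$ is large, then $m^*=d$, and we take $k=n$. At the switch, $\mu\to0$, $\lambda_{n+1}/D\to0$ and $D\to\delta_n\le s_12^{-2R/d}$.

Consider (10) with $C=\operatorname{diag}(I_n,0)$ and $\mu=0$, started from the limit in (27). Only the $q_j$ with $j>n$ move in $p$, and they obey $q_j'=s_jq_j(\beta-q_j)$. This solution comes within $\eta/2$ of $p(1)$ in a time depending only on $\Sigma$ and $\beta$.

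Over that time the actual $\lambda_j$ and $D$ change by bounded factors. By continuous dependence, the actual flow meets the hypotheses of Lemma 8 if $R\ge R_0(\Sigma,\beta)$ and $\varepsilon$ is small.

**Any rate, with $\beta=1$.** Put $k=\min(n,m^*)$. At the limit point in (27), we have $D=\delta_k$ and $\lambda_k>D>\lambda_{k+1}$. The second inequality is strict by the assumption on $R$.

Let $v$ consist of $Z$ and the first $k$ rows of $S-\Lambda$. Near the limit point, $P$ and $J$ are linear in $v$. Hence $v'=\mathcal Kv$, with $\mathcal K$ continuous in $(\Lambda,S,Q,\nu)$. We check that $\mathcal K$ is Hurwitz at the limit point, using (22) and (23). For $i\le k$ write $\bar s_i=s_ic_i=s_i-D>0$.

- For $i,j>k$, we have $Z_{ij}'=-s_jZ_{ij}$.

- For $i\le k<j$, we have
$$Z_{ij}'=c_iE_{ij}-s_jZ_{ij},\qquad Z_{ji}'=-DZ_{ji}-(\bar s_i/s_j)E_{ij}.$$
If $j\le n$, then $E_{ij}'=-2\bar s_iE_{ij}-s_jDZ_{ji}$. The closed system for $(E_{ij},Z_{ji})$ has negative trace and determinant $\bar s_iD>0$. The remaining eigenvalue is $-s_j$.

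  If $j>n$, then $E_{ij}'=-\bar s_iE_{ij}+s_j^2Z_{ij}$. The closed system for $(E_{ij},Z_{ij})$ has negative trace and determinant $c_is_j(s_i-s_j)>0$. The remaining eigenvalue is $-D$.

- For $i,j\le k$, including $i=j$, put $\chi=s_iZ_{ij}-E_{ji}=s_jZ_{ji}-E_{ij}$. Then
$$E_{ij}'=-(2\bar s_i+D)E_{ij}-D\chi,\qquad\chi'=\bar s_iE_{ij}+\bar s_jE_{ji},$$
and the same with $i,j$ exchanged. The positive definite form $\bar s_iE_{ij}^2+\bar s_jE_{ji}^2+D\chi^2$ has derivative
$$-2\bar s_i(2\bar s_i+D)E_{ij}^2-2\bar s_j(2\bar s_j+D)E_{ji}^2 .$$
Only the zero solution has $E_{ij}\equiv E_{ji}\equiv0$. By LaSalle's principle the block is Hurwitz.

Thus $v$ decays exponentially while the state remains in a fixed small neighborhood of the limit point. At the switch $v=o(1)$, and the derivatives of $S$, $Q$ and $\ln\lambda_j$ are $O(|v|)$. For small $\varepsilon$ the state therefore never leaves that neighborhood. The criterion of Appendix A.2 completes the proof. ∎

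## B Proofs for Section 4

**Proof of Corollary 4.** The condition $m\le m^*$ gives $s_m>\delta_{m-1}$, so $T_m$ is defined. Uniformly for $t\ge T_m-\eta$, we have $g_i(t)\to1$ for all $i<m$. Hence $\Gamma_m(t)\to0$ by (5), and

$$\Phi_m(t)-R=\frac{m-1}2\log_2\frac{\delta_{m-1}}{s_mg_m(t)}+o(1).$$

The function $x\mapsto g_m(T_m+x)$ converges to a strictly increasing function with value $\delta_{m-1}/s_m$ at $0$.

For $T\le T_m-\eta$ and small $\varepsilon$, it follows that $\Psi_m(T)\ge\Phi_m(T_m-\eta)>R$. For $T\ge T_m+\eta$, it follows that $\Psi_m(T)+\Gamma_m(T)<R$. Theorem 1 gives both claims. ∎

**Proof of Corollary 5.** Implied constants here depend only on $\alpha$. Stirling's formula gives

$$\Phi_m(0)=\frac\alpha2\log_2\frac{m^m}{m!}\sim\frac{\alpha m}{2\ln2},$$

which proves the claim about $m^{\rm wu}$.

For $u=(xm)^\alpha$ with $x\in[0,1]$, the function $\phi_m(u)$ is a Riemann sum of a monotone function with values in $[0,1]$. Thus

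$$\phi_m(u)=m\int_0^1\big[\min(1,(x/y)^\alpha)-x^\alpha\big]\,dy+O(1).$$

The integral equals $\alpha(x^\alpha-x)/(1-\alpha)$, or $x\ln(1/x)$ when $\alpha=1$. Its maximum is $\gamma_\alpha$, attained at $x=\gamma_\alpha$. By (6),

$$\Psi_m(0)=\gamma_\alpha mL+O(m+L).$$

We also have $b_m(0)\le mL$, and $\sum_j\ln^+(H/j)\le H$ for every $H>0$. Taking $H=m(1+\omega)^{1/\alpha}$ and $\omega=L^{\alpha/(1+\alpha)}$ gives

$$\Gamma_m(0)\le\frac{mL}\omega+\frac{\alpha m(1+\omega)^{1/\alpha}}{2\ln2}=O\big(mL^{1/(1+\alpha)}\big)=o(mL).$$

These estimates are uniform in $m$ and $d$. Hence $m^-$ and $m^+$ are both asymptotic to $R/(\gamma_\alpha L)$. ∎
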